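# The Minimal Order of Invariant Kalman Filters for Relative Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant Kalman filter for the relative motion of two inertial vehicles has nine error coordinates. With a matched sensor, its propagation and measurement Jacobians depend only on time and the inputs. We determine the cost of retaining this property in a formation. The vehicles carry bias-free IMUs, share a uniform gravity field, and are joined by $m$ directed relative position measurements, each with its own residual. Arbitrary error coordinates, Lie groups and state augmentations are allowed. If the residuals preserve the isotropic measurement noise, the least number of error coordinates is exactly $9m$. Arbitrary injective transformations of the residuals save at most $\lfloor 3b/4\rfloor$ coordinates, where $b$ is the number of independent cycles. Thus, two vehicles that observe each other need 18 coordinates, and all-to-all sensing needs a number quadratic in the number of vehicles. Exact orders are also obtained for componentwise pose measurements on connected matrix Lie groups, and for two vehicles under unequal gravity.

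## I. Introduction

For group-affine dynamics and invariant measurements, the invariant extended Kalman filter has Jacobians that do not depend on the estimate. This is the basis of its stability theory [2]. K. C., Wickramasuriya, Bonnabel, Barrau and Lee [1] carried this structure over to the relative state $g_1^{-1}g_2$ of two systems driven by different inputs. For inertial vehicles, they obtained two filters of order nine. One has a constant measurement Jacobian when the sensor is on the first vehicle, and the other when it is on the second. They attribute the better accuracy of these matched filters to trajectory independence, and they propose an extension to formations.

The closest later result is due to Goffin et al. [3]. They treat a kinematic *tree* of IMUs by assigning one relative state in $\mathsf{SE}_2(3)$ to each joint. On a graph with cycles, this construction is redundant, because a spanning tree already determines every relative state. The question is whether another error, another group, or a modest augmentation of the state can remove the redundancy. It arises even for two vehicles, as soon as both sensors of [1] are used together.

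Two-frame and multi-frame theories [4], [5] describe the systems that fit specified families of groups, and relative states on manifolds are studied in [6]. Immersions into larger linear systems are treated in [7], [8], and the least size of such an immersion is raised in [9]. These works do not bound the order of a filter whose group and residual are both left free, and we know of no earlier bound of that kind.

This paper shows that the redundancy cannot be removed. We consider error models whose Jacobians depend on time and the inputs, but on neither the estimate nor the measured values. Each residual is formed from a single sensor. The contributions are as follows.

1. For $m$ relative position links between bias-free inertial vehicles under common gravity, the minimal order with noise-preserving residuals is $9m$. With general residuals, it is at least $9m-\lfloor 3b/4\rfloor$. In particular, the order can equal the dimension of the relative state only if the sensing graph is a forest.
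2. For componentwise pose measurements on a connected matrix Lie group with Lie algebra $\mathfrak g$, and noise-preserving residuals, each independent cycle costs exactly $\dim[\mathfrak g,\mathfrak g]$ additional coordinates.
3. For a single link, dropping the common gravity assumption of [1] costs exactly three coordinates for each direction in which the two gravity vectors may differ.

The upper bounds are direct adaptations of [1], [3]. The lower bounds are the new part, and they hold even if the initial estimate is confined to an arbitrarily small open set.

Section II defines the class of error models. Section III proves the first result, and Section IV proves the other two.

## II. Trajectory Independent Error Models

### A. Formation and Sensing Graph

For $x\in\mathbb R^3$, the matrix $\hat x=x^\wedge$ is defined by $\hat xy=x\times y$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and matrices carry the Frobenius norm.

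Consider $N$ vehicles with states $g_i=(R_i,v_i,x_i)\in\mathsf{SE}_2(3)$, governed by

$$
\dot R_i=R_i\hat\Omega_i,\qquad \dot v_i=R_ia_i+\gamma,\qquad \dot x_i=v_i. \tag{1}
$$

The gravity vector $\gamma$ is constant, and the input $u=(\Omega_i,a_i)_{i\le N}$ is an arbitrary known continuous signal.

The *sensing graph* is a set $\mathcal E$ of $m$ ordered pairs $\ell=(i,j)$ with $i\neq j$, called links. On the link $\ell$, the observer $i$ measures the position of the target $j$,

$$
z_\ell=R_i^T(x_j-x_i), \tag{2}
$$

up to additive isotropic noise. Let $c$ be the number of connected components when directions are ignored. Then $b=m-N+c$ is the number of independent cycles, where two opposite links count as a cycle.

The relative states $g_\ell=g_i^{-1}g_j$ along a spanning forest determine all measurements. The relative state of the formation therefore has dimension $9(N-c)$.

### B. Trajectory Independent Model (TIM)

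Let $g=(g_1,\dots,g_N)$ be an initial estimate and $\delta g$ a tangent vector at $g$. Denote by $\delta z_\ell(t)$ the resulting first-order variation of (2) at time $t$.

**Definition 1 (TIM).** Let $\mathcal O$ be a nonempty open set of initial estimates. A *trajectory independent model* of order $d$ on $\mathcal O$ consists of

- linear maps $T(g)$ from the tangent space at $g\in\mathcal O$ to $\mathbb R^d$, which are $C^1$ in $g$ and independent of $u$;
- matrices $C_\ell(t,u)\in\mathbb R^{\kappa\times d}$, which are continuous in $u$ for the uniform norm and independent of $g$.

For all $\ell$, $t\ge0$, $u$ and $g\in\mathcal O$, they must satisfy

$$
C_\ell(t,u)\,T(g)\,\delta g=M_\ell(t,u,g)\,\delta z_\ell(t)\quad\text{for every }\delta g, \tag{3}
$$

for some matrix $M_\ell$ of full column rank. The model is *isometric* if $M_\ell^TM_\ell=I$.

To relate this to a filter, let $\vartheta\in\mathbb R^d$ be its linearized error, with $\vartheta(0)=T(g)\delta g$. Suppose that

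$$
\dot\vartheta=A\vartheta,\qquad M_\ell\,\delta z_\ell=H_\ell\vartheta,
$$

where $A$ and $H_\ell$ depend only on time and, continuously, on the input. Then (3) holds with $C_\ell=H_\ell\Phi$, where $\Phi$ is the transition matrix of $A$. The order $d$ is the size of the covariance matrix.

The matrix $M_\ell$ is the estimate-dependent transformation that an invariant filter applies to its residual. It is isometric when it preserves the weighting of the measurement noise. No group structure is assumed, and $A$ and $H_\ell$ may depend on the entire input history. As in [1], the process noise covariance may depend on the estimate.

**Example 1 (One relative filter per link).** Set $\vartheta_\ell=(g_\ell^{-1}\delta g_\ell)^\vee\in\mathbb R^9$ and $R_\ell=R_i^TR_j$. Differentiating (1) and (2), as in [1, Sec. IV], gives

$$
\dot\vartheta_\ell=\begin{bmatrix}-\hat\Omega_j&0&0\\-\hat a_j&-\hat\Omega_j&0\\0&I&-\hat\Omega_j\end{bmatrix}\vartheta_\ell,\qquad R_\ell^T\delta z_\ell=\begin{bmatrix}0&0&I\end{bmatrix}\vartheta_\ell. \tag{4}
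$$

Stacking the $\vartheta_\ell$ yields an isometric TIM of order $9m$ on the whole state space.

**Example 2 (The role of $M_\ell$).** Consider attitudes alone, with $\dot R_i=R_i\hat\Omega_i$. Let each link measure $R_\ell$ with isotropic noise, so that $\delta z_\ell=(R_\ell^T\delta R_\ell)^\vee$. If $\delta R_i=\hat\theta_iR_i$, then $\dot\theta_i=0$ and $R_j\delta z_\ell=\theta_j-\theta_i$. This is an isometric TIM of order $3(N-c)$ on *every* graph, in agreement with the Laplacian form of the Fisher information in [10]. Rotating the residuals can therefore make cycles free, and a lower bound for (2) must rule out every device of this kind.

**Remark 1 (Approximate information).** Suppose that matrices $\mathcal J_\ell(t,u)\succeq0$, continuous in $u$ and independent of $g$, represent the measurement information within some factor $K\geq1$:

$$
K^{-1}\|\delta z_\ell\|^2\le (T\delta g)^T\mathcal J_\ell\,(T\delta g)\le K\|\delta z_\ell\|^2 .
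$$

Then $\mathcal J_\ell^{1/2}T$ has the same kernel as the surjective map $\delta g\mapsto\delta z_\ell$. Hence $C_\ell=\mathcal J_\ell^{1/2}$ defines a TIM, which is isometric if $K=1$. Bounds for general TIMs thus apply to approximation within any finite factor.

## III. Minimal Order for a Formation

### A. Main Result

**Theorem 1 (Minimal order).** *Consider (1) and (2), with any sensing graph and any nonempty open set $\mathcal O$.*

*(i) The minimal order of an isometric TIM is $9m$.*

*(ii) Every TIM has order at least $9m-\lfloor 3b/4\rfloor$.*

Since $9m=9(N-c)+9b$, the theorem and Example 1 give the following.

**Corollary 1.** *A TIM of order $9(N-c)$ exists if and only if $b=0$. If $b\le1$, the minimal order is $9m$ whether or not isometry is required.*

**Example 3 (Two-way sensing).** The position components of the measurements $z^L$ and $z^R$ in [1] are the links $(1,2)$ and $(2,1)$. Here $m=2$ and $b=1$, so the minimal order is 18. This is the dimension of the full pair $(g_1,g_2)$, which the relative formulation was designed to avoid. Adding the direction measurements of [1] as separate sensors does not change the answer, since they also have constant Jacobians in Example 1.

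**Example 4 (All-to-all sensing).** If every vehicle observes every other, an isometric TIM needs $9N(N-1)$ coordinates, or $N$ times the dimension of the relative state. A general TIM needs at least $11/12$ of that number.

### B. Two Rank Inequalities

The first lemma is the standard argument that a doubly stochastic operator does not decrease rank [11]. Linear maps act on tuples slot by slot.

**Lemma 1.** *Let $B_1,B_2,B_3:V\to V'$ be linear maps between Euclidean spaces such that, for all $v$ and $v'$,*

$$
\sum_k\|B_kv\|^2\ge\rho\|v\|^2,\qquad \sum_k\|B_k^Tv'\|^2\le\|v'\|^2 .
$$

*Then $\dim\sum_kB_k\mathcal U\ge\rho\dim\mathcal U$ for every subspace $\mathcal U\subset V^b$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal U$. The operator $\sum_kB_kPB_k^T$ has range in $\sum_kB_k\mathcal U$ and trace at least $\rho\dim\mathcal U$. Its eigenvalues lie in $[0,1]$, so its rank is at least its trace. ∎

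The second lemma limits what the matrices $M_\ell$ can cancel. Let $J=\begin{bmatrix}I_3\\0\end{bmatrix}\in\mathbb R^{\kappa\times3}$.

**Lemma 2.** *Let $D:(\mathbb R^3)^b\to(\mathbb R^{\kappa\times3})^b$ be linear, and let $\mathcal X$ be the span of*

$$
X(s,\omega)=\big(D_\ell(s)\hat\omega+J(\omega\times s_\ell)^\wedge\big)_{\ell=1}^b,\qquad s\in(\mathbb R^3)^b,\ \omega\in\mathbb R^3. \tag{5}
$$

*Then $\dim\mathcal X\ge 9b/4$. If every $J^TD_\ell(s)$ is skew-symmetric, then $\dim\mathcal X\ge3b$.*

*Proof.* In each slot, write the upper $3\times3$ block of $D(s)$ as $\lambda I+\hat\mu+S$, with $S$ symmetric and traceless. Call the lower block $\nu$. Let $\mathcal U$ be the range of $s\mapsto(S,\mu,\nu)$, and let $\mathcal U'$ consist of the pairs $(\lambda(s),s)$ with $s$ in the kernel of this map. Then

$$
\dim\mathcal U+\dim\mathcal U'=3b .
$$

Denote the traceless symmetric part of a matrix by $(\cdot)_0$. Let $\pi$ extract from each slot the traceless symmetric part of the upper block, the trace of that block, and the lower block. Since $\hat\mu\hat\omega=\omega\mu^T-(\mu\cdot\omega)I$,

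$$
\pi X(s,\omega)=\big(\tfrac12[S,\hat\omega]+(\omega\mu^T)_0,\ -2\mu\cdot\omega,\ \nu\hat\omega\big). \tag{6}
$$

For $(\lambda,s)\in\mathcal U'$, we have

$$
X(s,\omega)=J(\lambda\omega+\omega\times s)^\wedge\in\ker\pi. \tag{7}
$$

Therefore $\dim\mathcal X\ge d_1+d_2$, where $d_1$ and $d_2$ are the dimensions spanned by (6) and (7).

We bound $d_1$ and $d_2$ by Lemma 1, taking $\omega=e_k$. Each input or output component may first be rescaled by a nonzero constant, since this preserves dimensions. We use $\sum_k\hat e_k^T\hat e_k=2I$ and

$$
\sum_k\|[S,\hat e_k]\|^2=6\|S\|^2,\qquad \sum_k\|(e_k\mu^T)_0\|^2=\tfrac53\|\mu\|^2,\qquad \sum_k\langle[S,\hat e_k],e_k\mu^T\rangle=0 .
$$

These sums are invariant under a rotation of the basis, so they can be checked with $S$ diagonal.

*Skew-symmetric case.* Here $\lambda=0$ and $S=0$. For (6), discard the trace and take

$$
B_k(\mu,\nu)=\big((e_k\mu^T)_0,\ \nu\hat e_k/\sqrt2\big).
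$$

The squared norms sum to $\frac53\|\mu\|^2+\|\nu\|^2$. For $Z$ symmetric and traceless, the adjoints are $B_k^T(Z,\nu')=(Ze_k,-\nu'\hat e_k/\sqrt2)$, and their squared norms sum to $\|Z\|^2+\|\nu'\|^2$. For (7), take $B_ks=e_k\times s/\sqrt2$. Lemma 1 applies to both with $\rho=1$, so $d_1+d_2\ge3b$.

*General case.* For (6), take

$$
B_k(S,\mu,\nu)=\Big(\tfrac1{\sqrt8}[S,\hat e_k]+\tfrac12(e_k\mu^T)_0,\ \tfrac1{\sqrt3}\,\mu\cdot e_k,\ \tfrac1{\sqrt2}\nu\hat e_k\Big).
$$

The squared norms sum to $\frac34\|S\|^2+\frac34\|\mu\|^2+\|\nu\|^2$. The adjoints are

$$
B_k^T(Z,\tau,\nu')=\Big(-\tfrac1{\sqrt8}[Z,\hat e_k],\ \tfrac12Ze_k+\tfrac{\tau}{\sqrt3}e_k,\ -\tfrac1{\sqrt2}\nu'\hat e_k\Big).
$$

Since $\operatorname{tr}Z=0$, their squared norms sum to $\|Z\|^2+\tau^2+\|\nu'\|^2$.

For (7), take $B_k(\lambda,s)=\frac12\lambda e_k+\sqrt{3/8}\;e_k\times s$. The squared norms sum to $\frac34(\lambda^2+\|s\|^2)$, and $\sum_kB_kB_k^T=\frac14I+\frac34I=I$. Lemma 1 applies to both with $\rho=3/4$, so $d_1+d_2\ge9b/4$. ∎

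### C. Proof of Theorem 1

Example 1 gives the upper bound. The lower bounds come from a rank count in the spirit of realization theory [12]. The obstruction is a lever-arm term that involves the position of the target only, and so does not cancel around a cycle.

*Step 1: the measurement variation.* Parametrize $\delta g$ by

$$
\delta R_i=\hat\theta_iR_i,\qquad \delta v_i=\beta_i+\theta_i\times v_i,\qquad \delta x_i=\alpha_i+\theta_i\times x_i .
$$

For $\ell=(i,j)$, write $\theta_\ell=\theta_j-\theta_i$, and define $\alpha_\ell$ and $\beta_\ell$ likewise.

Given $\ell$, $t>0$ and $p\in\mathbb R^3$, apply the constant input $a_j=2p/t^2$, with all other inputs zero. Denote the corresponding matrix by $C_\ell(t,p)$. Apart from the common term $\gamma t^2/2$, the two positions at time $t$ are

$$
y_j=x_j+tv_j+R_jp,\qquad y_i=x_i+tv_i .
$$

We have $\delta y_j=\alpha_j+t\beta_j+\theta_j\times y_j$, and similarly for $i$. Moreover,

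$$
R_i\,\delta z_\ell=\delta y_j-\delta y_i-\theta_i\times(y_j-y_i).
$$

After absorbing $R_i^T$ into $M_\ell$, equation (3) becomes

$$
C_\ell(t,p)T(g)\delta g=M_\ell(t,p,g)\big[\alpha_\ell+t\beta_\ell+\theta_\ell\times(x_j+tv_j+R_jp)\big]. \tag{8}
$$

Varying $\alpha_j$ alone expresses $M_\ell$ in terms of $C_\ell$ and $T$. Hence $M_\ell$ is continuous in $p$ and $C^1$ in $g$. Different links are tested with different inputs, which is legitimate because $T$ does not depend on the input.

*Step 2: three nested subspaces.* Fix $g^\circ\in\mathcal O$ and distinct times $t_1,t_2>0$. For $h\in\{1,2\}$, set

$$
p_j^h=-(R_j^\circ)^T(x_j^\circ+t_hv_j^\circ),\qquad y_j^h=x_j+t_hv_j+R_jp_j^h .
$$

Since $t_1\ne t_2$, the triple $(R_j,y_j^1,y_j^2)$ parametrizes $g_j$, and $g_j^\circ$ corresponds to $(R_j^\circ,0,0)$.

From now on take $\alpha=\beta=0$, and write $\eta(g,\theta)=T(g)\delta g$. Let $L_h=(C_\ell(t_h,p_j^h))_{\ell\in\mathcal E}$ and $M_\ell^h(g)=M_\ell(t_h,p_j^h,g)$. By (8),

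$$
L_h\eta(g,\theta)=\big(M_\ell^h(g)(\theta_\ell\times y_j^h)\big)_{\ell=(i,j)\in\mathcal E}. \tag{9}
$$

Let $V_0\subset\mathbb R^d$ be the span of all $\eta(g,\theta)$. Let $V_1$ be the span of those with $y^1=0$ for all vehicles, and $V_2$ the span of those with $y^1=y^2=0$. Then $L_1V_1=0$ and $L_2V_2=0$, so

$$
d\ge\dim L_1V_0+\dim L_2V_1+\dim V_2. \tag{10}
$$

*Step 3: the first two terms.* Fix $\ell=(i,j)$ and $s,\omega\in\mathbb R^3$. Let $g$ differ from $g^\circ$ only by $y_j^1=\varepsilon s$. Let $\theta_i=-\omega$, with all other $\theta$ zero. A slot of (9), with $h=1$, can be nonzero only if its target is $j$ and its observer is $i$.

Divide by $\varepsilon$ and let $\varepsilon\to0$. Since subspaces are closed, $L_1V_0$ contains the tuple with $M_\ell^1(g^\circ)(\omega\times s)$ in slot $\ell$ and zeros elsewhere. As $M_\ell^1(g^\circ)$ is injective, $\dim L_1V_0\ge3m$. The same argument with $y_j^2=\varepsilon s$ and $y^1=0$ gives $\dim L_2V_1\ge3m$.

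*Step 4: reduction of the third term.* For $Q\in\mathsf{SO}(3)^N$ near the identity, let $g(Q)$ have attitudes $Q_jR_j^\circ$ and $y^1=y^2=0$. Define a linear map $L^\varepsilon:\mathbb R^d\to(\mathbb R^{\kappa\times3})^{\mathcal E}$ by letting the $k$th column in slot $\ell$ of $L^\varepsilon\eta$ be

$$
\varepsilon^{-1}C_\ell\big(t_1,\ p_j^1+\varepsilon(R_j^\circ)^Te_k\big)\,\eta .
$$

By (8) and continuity in $p$, the tuple $L^\varepsilon\eta(g(Q),\theta)$ converges, as $\varepsilon\to0$, to

$$
Y(Q,\theta)=\big(M^1_\ell(g(Q))\,\hat\theta_\ell\,Q_j\big)_\ell=\big(F_\ell(Q)\,(Q_j^T\theta_\ell)^\wedge\big)_\ell, \tag{11}
$$

where $F_\ell(Q)=M_\ell^1(g(Q))Q_j$. Let $\mathcal Y$ be the span of these tuples. If finitely many of them are linearly independent, so are their approximations for small $\varepsilon$, and hence so are the corresponding vectors $\eta$. Thus $\dim V_2\ge\dim\mathcal Y$.

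Multiply each slot by a fixed invertible matrix so that $F_\ell(I)=J$. In the isometric case, choose this matrix orthogonal. Then $F_\ell^TF_\ell=I$, so $J^TF_\ell'$ is skew-symmetric for every directional derivative $F_\ell'$ at $Q=I$.

*Step 5: summing around cycles.* Choose a spanning forest. Each of the remaining $b$ links closes one cycle with the forest. Let $\Sigma$ send a tuple to its $b$ signed sums around these cycles, each oriented along its closing link.

The tuples $Y(I,\theta)=(J\hat\theta_\ell)_\ell$ span a space of dimension $3(N-c)$. The map $\Sigma$ annihilates them, because the differences $\theta_\ell$ telescope. Hence

$$
\dim\mathcal Y\ge3(N-c)+\dim\Sigma\mathcal Y. \tag{12}
$$

For a closing link $\ell=(i,j)$, take $Q_j=\exp(\varepsilon\hat s_\ell)$ and $\theta_i=-\omega$, with all other $Q$ equal to $I$ and all other $\theta$ zero. The derivative of (11) at $\varepsilon=0$ belongs to $\mathcal Y$, and it has two parts.

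- Differentiating $F_{\ell'}$ contributes $0$ or $\pm F'_{\ell'}\hat\omega$ to each slot $\ell'$, with $F'_{\ell'}$ linear in $s_\ell$.
- Differentiating $Q_j^T$ contributes $J(\omega\times s_\ell)^\wedge$ to slot $\ell$, and nothing elsewhere.

Add these derivatives over the closing links, using the same $\omega$, and apply $\Sigma$. Each closing link lies in only its own cycle. The result therefore has the form (5), where $D_\ell(s)$ is a signed sum of derivatives of the $F_{\ell'}$.

By Lemma 2, $\dim\Sigma\mathcal Y\ge3b$ in the isometric case, and $\dim\Sigma\mathcal Y\ge\lceil9b/4\rceil$ in general. Substituting into (10) and (12) gives, respectively,

$$
d\ge6m+3(N-c)+3b=9m
$$

and

$$
d\ge6m+3(N-c)+\lceil 9b/4\rceil=9m-\lfloor3b/4\rfloor .\qquad\blacksquare
$$

**Remark 2 (Dependence on measured values).** The exclusion of measured values from $C_\ell$ is essential. Equation (2) can be written as $x_j-x_i-R_iz_\ell=0$, which is linear in the entries of the states. Expressing the states in the frame of one vehicle per component gives a linear model of order $15(N-c)$. Related linear embeddings and output reformulations appear in [8], [13]. The measurement matrix of this model contains $z_\ell$, so it depends on the true trajectory and on the noise. For all-to-all sensing, Theorem 1 shows that removing this dependence raises the order from linear to quadratic in $N$.

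## IV. Other Groups and Unequal Gravity

### A. Relative Dynamics on a Lie Group

Let $\mathsf G$ be a connected matrix Lie group of dimension $n$. Consider the dynamics of [1, Assumption 1],

$$
\dot g_i=\xi g_i+\tilde X(g_i)+g_i\zeta_i,\qquad \tilde X(hg)=h\tilde X(g)+\tilde X(h)g .
$$

Let each link measure $g_\ell\exp(\hat w)$, where the noise $w$ has independent components. The linearized residual is $\vartheta_\ell=g_\ell^{-1}\delta g_\ell\in\mathfrak g$. We treat its $n$ components as separate scalar sensors, as is appropriate when their noise levels may differ arbitrarily. Definition 1 is applied to each component, so that in an isometric model each $M$ is a unit vector.

**Theorem 2 (Cost of a cycle).** *For these componentwise measurements, the minimal order of an isometric TIM is*

$$
n(N-c)+b\dim[\mathfrak g,\mathfrak g].
$$

*Proof.* Define

$$
\mathcal V=\{(w_j-w_i)_{(i,j)\in\mathcal E}:w\in\mathfrak g^N\}+[\mathfrak g,\mathfrak g]^{\mathcal E}.
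$$

With $n'=\dim[\mathfrak g,\mathfrak g]$, its dimension is $mn'+(N-c)(n-n')$, which is the stated number. If $\delta g_i=w_ig_i$, then $\vartheta_\ell=\mathrm{Ad}_{g_j^{-1}}(w_j-w_i)$.

Since $\mathsf G$ is connected, $\mathrm{Ad}$ acts trivially on $\mathfrak g/[\mathfrak g,\mathfrak g]$. Hence $(\vartheta_\ell)_\ell\in\mathcal V$. By [1, Sec. IV-B],

$$
\dot\vartheta_\ell=(D\tilde X(e)-\mathrm{ad}_{\zeta_j})\vartheta_\ell,
$$

where $e$ is the identity. The derivation $D\tilde X(e)$ is the same in every slot and preserves $[\mathfrak g,\mathfrak g]$, while $\mathrm{ad}_{\zeta_j}$ takes values in $[\mathfrak g,\mathfrak g]$. These dynamics therefore restrict to $\mathcal V$, which proves the upper bound.

Conversely, take an isometric TIM at $t=0$, and fix an input and $g^\circ\in\mathcal O$. Multiply (3), for each scalar sensor, by $M(g^\circ)^T$. This gives a fixed linear map $L:\mathbb R^d\to\mathfrak g^{\mathcal E}$ such that $LT(g)\delta g$ is $(\vartheta_\ell)_\ell$ with each component multiplied by its factor $M(g^\circ)^TM(g)$. Each $M$ is a $C^1$ unit vector, so this factor has value one and derivative zero at $g^\circ$.

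Compose slot $\ell=(i,j)$ of $L$ with $\mathrm{Ad}_{g_j^\circ}$. Evaluation at $g^\circ$ shows that the range contains every tuple $(w_j-w_i)_\ell$. Next, fix a link $(i,j)$. Take $w_i=w$, with all other $w$ zero, and vary only $g_j=\exp(\varepsilon s)g_j^\circ$. Differentiating at $\varepsilon=0$ gives $[s,w]$ in slot $(i,j)$ and zeros elsewhere. Thus the range contains $\mathcal V$, and $d\ge\dim\mathcal V$. ∎

**Example 5.** For these measurements, cycles are free exactly when $\mathsf G$ is abelian. On $\mathsf{SE}(2)$, each costs two coordinates. On $\mathsf{SO}(3)$, $\mathsf{SE}(3)$ and $\mathsf{SE}_2(3)$, each costs a full copy of the group.

### B. Two Vehicles Under Unequal Gravity

Return to (1), with two vehicles and the single link $(1,2)$. Replace the gravity of the second vehicle by $\gamma+\Delta(t)$, where $\Delta$ is an additional known input with arbitrary values in a subspace $W\subset\mathbb R^3$. The case $W=0$ is the setting of [1].

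**Theorem 3 (Unequal gravity).** *Let $r=\dim W$. The minimal order of a TIM is $9+3r$, whether or not isometry is required.*

*Proof.* Let $w_1,\dots,w_r$ be a basis of $W$, and write $\Delta=\sum_k\Delta_kw_k$. Append to (4) the coordinates $\chi_k=R_{12}^T\,\delta(R_1^Tw_k)$. They satisfy $\dot\chi_k=-\hat\Omega_2\chi_k$, and the velocity row of (4) gains the term $\sum_k\Delta_k\chi_k$. This is an isometric TIM of order $9+3r$.

For the lower bound, add the constant input $\Delta=2q/t^2$, with $q\in W$, to the inputs in Step 1 of Section III-C. The bracket in (8) becomes

$$
\alpha_\ell+t\beta_\ell+\theta_\ell\times(x_2+tv_2+R_2p)-\theta_1\times q .
$$

Denote the corresponding matrix by $C(t,p,q)$. Use only the states $g(Q)$ of Step 4 with $Q_1=I$, and write $Q$ for $Q_2$.

Let $V_0$ be the span of all $T(g(Q))\delta g$. Let $V_1$ be the span of those with $\alpha_\ell+t_1\beta_\ell=0$, and $V_2$ the span of those with $\alpha_\ell=\beta_\ell=0$. For $h=1,2$, the matrix $C(t_h,p_2^h,0)$ annihilates $V_h$ and has rank at least three on $V_{h-1}$. Hence $d\ge6+\dim V_2$.

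Repeat Step 4, adding the columns $\varepsilon^{-1}C(t_1,p_2^1,-\varepsilon w_k)$. Write $M(Q)$ for the matrix $M_\ell$ at $(t_1,p_2^1,0)$ and $g(Q)$. Since $\theta_\ell$ and $\theta_1$ are independent variables, $\dim V_2\ge\dim\mathcal B+\dim\mathcal A$, where

$$
\mathcal B=\operatorname{span}\{M(Q)\hat\omega Q\},\qquad \mathcal A=\operatorname{span}\{M(Q)\hat\omega|_W\}.
$$

Consider the map $(B,A)\mapsto B|_W-A$ on $\mathcal B\oplus\mathcal A$. Its kernel contains the three-dimensional space of pairs $(M(I)\hat\omega,\,M(I)\hat\omega|_W)$. Its range contains $M(Q)\hat\omega(Q-I)|_W$ and, by differentiation at $Q=I$, every $M(I)\hat\omega\hat s|_W$.

The products $\hat\omega\hat s=s\omega^T-(s\cdot\omega)I$ span $\mathbb R^{3\times3}$, and $M(I)$ is injective. The range therefore has dimension at least $3r$, and $d\ge6+3+3r$. ∎

For $r=3$, the minimal order is again 18, although $(g_{12},R_1)$ obeys a self-contained nonlinear equation of dimension 12.

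## V. Conclusions

Among models whose Jacobians depend only on time and the inputs, with one residual per sensor, the matched relative filter of [1] extends without additional coordinates precisely to sensing forests. On every sensing graph, one copy of that filter per link has the least possible order when the residuals preserve the noise. No other choice of residual saves more than one twelfth of that order.

These statements concern the order needed for trajectory independence. They do not rank filters by accuracy, which also depends on matters such as the covariance reset [14]. For nonisometric models with $b\ge2$, the minimal order is located here only between $9m-\lfloor3b/4\rfloor$ and $9m$. Residuals that combine simultaneous measurements from several links are not covered.
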